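# Optimally Tuned Deep Gaussian Processes with Polynomial Kernels Collapse at the Fourth Power of the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deep Gaussian Process with monomial kernels degenerates as its depth grows. We determine how long this can be postponed when every layer after the first may use its own polynomial kernel of degree $d$, subject only to reflection symmetry and the absence of a bias term. The answer is depth $d^4$, up to logarithmic factors. Beyond this depth, every choice of kernels places vanishing mass on functions that have moderate Sobolev norm and are not almost constant. Below it, the kernels can be chosen so that the prior converges to any prescribed stationary Gaussian process with a square-integrable derivative.

## 1 Introduction

A Deep Gaussian Process (DGP) is a composition $f=g_\ell\circ\dots\circ g_1$ of independent Gaussian processes (GPs). The model goes back to [1], and suitably tuned versions attain nearly optimal rates in compositional regression [2]. Large depth, however, causes difficulties. For squared exponential kernels, [3] observed that derivatives become extremely small or extremely large, and [4] gave conditions under which the DGP becomes constant. The exact bandwidth threshold was found in [5], together with a non-trivial limit on the other side of it. That limit is the same for all tuples of distinct inputs, so it does not describe a continuous random function. Collapse can be prevented by changing the architecture, for instance by connecting the input to every layer [3, 6]. A related instability of derivatives in narrow ReLU networks is established in [7].

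Our starting point is the work of Chernobrovkina and Grünewälder [8] on scalar DGPs whose layers after the first have kernels $\sigma_n^2(xy)^{d_n}$. They point out that the variance of $\log|X|$, for a centered Gaussian $X$, does not depend on the variance of $X$. For linear kernels, the critical value
$$\sigma_*=\exp((\gamma+\log 2)/2),$$
with $\gamma$ the Euler–Mascheroni constant, therefore removes the drift of $\log|f(x)|$ but leaves fluctuations of order $\sqrt\ell$. They expect higher degrees to bring on the pathology earlier. (Composing monomials multiplies their degrees, so the exponents in [8, Thm 1] should be products rather than sums. We do not use that theorem.)

We ask how far this collapse extends when the whole polynomial kernel is tuned. Call a covariance function $k$ *admissible of degree $d$* if it is a polynomial of degree at most $d$ in each variable and
$$k(-x,-y)=k(x,y),\qquad k(0,0)=0 .$$
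The monomial kernels of [8] are admissible. We allow kernels of any rank, and they may depend on both the layer and the total depth. As in [8], the first layer is exempt from these two conditions.

Our main results are Theorems 1 and 2. Theorem 2 states that, for all admissible kernels $k_2,\dots,k_\ell$ of degree $d$ and all $M\ge2$,
$$\Pr\Big(\|f\|_{H^1}\le M,\ \max_{[-1,1]}f-\min_{[-1,1]}f\ge \frac1M\Big)\le CM^5(\log\ell)^5\Big(\frac{d^4}{\ell}\Big)^{1/8}.$$
Theorem 1 shows that the power $d^4$ cannot be improved. With degree $\ell^{1/4}(\log\ell)^{18}$, every stationary GP with a square-integrable derivative is a limit of such DGPs in $H^1$. These DGPs have width one, zero mean layers and no skip connections. All but $O(\sqrt\ell\log\ell)$ of their layers use the critical linear kernel of [8]. Under optimal tuning, a higher degree thus delays the collapse. We are not aware of an earlier bound in either direction for this problem.

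The exponent has a simple interpretation. A nonlinear layer can correct the fluctuations by moving large values of $\log|f|$ down relative to small ones. One correction has size at most about $d$. Each correction also injects, with probability at least about $1/d$, noise into the derivative that later layers cannot remove. Hence only about $d$ corrections can be afforded, and their total size $d^2$ must match $\sqrt\ell$.

Several tools are borrowed. Comparing paths of a Markov chain that share their endpoints is standard in local limit theory [9]. Spreading a shift over many noise variables is in the spirit of Mermin–Wagner arguments [10]. The polynomial inequalities we use are classical [11, 12]. The new ingredients are the estimate of the cost of a correction (Lemma 4) and a construction that attains it.

Section 1.1 fixes notation. Section 2 treats an idealized product of Gaussian variables with feedback, where the mechanism is easiest to see. Section 3 realizes this mechanism with polynomial kernels and then proves that it is optimal. Section 4 discusses the assumptions. Appendix A contains the results on polynomials, and Appendix B contains the auxiliary probabilistic results.

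### 1.1 Preliminaries

All GPs are real valued and have mean zero. We write $f_n=g_n\circ\dots\circ g_1$, $f=f_\ell$ and $\|f\|_{H^1}^2=\int_{-1}^1(f^2+f'^2)$. Throughout,
$$\Lambda=\log\ell ,$$
$c$ and $C$ are positive absolute constants that may change from line to line, and $\ell$ exceeds an absolute constant.

For independent standard normal $Z_n$ let $\xi_n=\log|\sigma_*Z_n|$, and let $\xi$ denote a generic copy. This variable is centered and has a bounded, continuous, strictly positive density. Moreover,
$$Ee^{\lambda\xi}\le e^{C\lambda^2}\quad(|\lambda|\le1/2),\qquad \Pr(\xi>\log\Lambda)\le\ell^{-10}.\tag{1}$$

We use two classical inequalities.

*Kolmogorov–Rogozin* [13]. If $X_1,X_2,\dots$ are independent and $q_j=1-\sup_z\Pr(|X_j-z|\le\varepsilon/2)$, then for every interval $I$ of length $|I|\ge\varepsilon$,
$$\Pr\Big(\sum_jX_j\in I\Big)\le \frac{C|I|}{\varepsilon}\Big(\sum_jq_j\Big)^{-1/2}.\tag{2}$$

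*A. A. Markov* [11]. A polynomial $P$ of degree $n$ satisfies $\max_I|P'|\le 2n^2|I|^{-1}\max_I|P|$ on every compact interval $I$.

## 2 Products of Gaussian Random Variables with Feedback

The logarithm of $\prod_n|\sigma_*Z_n|$ is a random walk. We steer this walk into a short interval while preserving the distance between nearby starting points.

A *gate* with threshold $\tau$, slope $\alpha$ and offset $\beta$ is the map
$$H(t)=\begin{cases}t,&t\le\tau,\\ \tau+\beta+\alpha(t-\tau),&t>\tau.\end{cases}$$
The gate *fires* if its input exceeds $\tau$. We consider
$$\bar t_1=\xi_1,\qquad \bar t_n=H_n(\bar t_{n-1})+\xi_n\quad(2\le n\le\ell-1),$$
where each $H_n$ is a deterministic gate or the identity. Let $\Pi_n$ be the product of the slopes of the gates that have fired up to step $n$.

### 2.1 A Schedule of Gates

Let $\kappa$ be the smallest odd integer that is at least $\ell^{1/4}$, and put
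$$T=\log\Lambda,\qquad J=\lceil\Lambda^2\rceil,\qquad \eta=\frac1{\kappa\Lambda^4}.$$
A *cycle with base $b$* consists of the following $3J+2$ gates, in this order.

| Type | Thresholds | Slope | Offset |
|---|---|---|---|
| push | $b+2J-1,\ b+2J-2,\ \dots,\ b$ | $1$ | $-2T$ |
| lift | $b-4T$ | $1/\kappa$ | $2J+4T$ |
| throw | $b+2J,\ b+2J-1,\ \dots,\ b+J$ | $-\kappa$ | $-2J$ |

A throw moves the walk down by about $\kappa$, but it stretches distances by $\kappa$. The lift cancels this stretch in advance. It also moves the walk to an otherwise empty region, so that only lifted paths are thrown.

The schedule has three parts:

1. As many identity maps as are needed to end at step $\ell-1$.
2. A sequence of $m_0=\lceil3\Lambda\sqrt\ell/J\rceil$ cycles with bases $b_i=\Lambda\sqrt\ell-(i-1)J$.
3. A final run of pushes with thresholds $b_{m_0+1}+j$, for $j=2J-1,2J-2,\dots,-\lceil6\kappa T\rceil$.

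There are $O(\Lambda\sqrt\ell)$ gates in total. Let $\tau_*$ be the last threshold.

### 2.2 Concentration of the Controlled Product

**Proposition 1.** *With probability tending to one, the following hold.*

*(a) Every gate receives an input $t$ with $t\le\tau+5T$ and $|t-\tau|\ge2\eta$, where $\tau$ is its threshold.*

*(b) $|\Pi_n|\in\{1,1/\kappa\}$ for all $n$, and $|\Pi_{\ell-1}|=1$.*

*(c) $\bar t_{\ell-1}\in[\tau_*-4T,\tau_*+T]$.*

*Proof.* Let $\mathcal E$ be the event on which

- all $\xi_n$ are at most $T$;
- all sums of at most $4J$ consecutive $\xi_n$ have modulus at most $J/20$;
- all sums $\xi_1+\dots+\xi_n$ have modulus at most $\Lambda\sqrt\ell$.

By (1) and Chernoff's bound, $\Pr(\mathcal E^c)\le\ell^{-2}$.

*Runs of pushes.* Consider a run of pushes with last threshold $\tau$. Suppose its first input exceeds the first threshold by at most $2T$. On $\mathcal E$, induction gives the same bound at every gate of the run, and the walk leaves the run at a value of at most $\tau+T$.

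If the last push that fires is the $j$-th from the end, the walk leaves above $\tau-1-2T+\sum(\xi_n+1)$, where the sum runs over the last $j$ steps. A random walk with positive drift has a finite infimum, and $T\to\infty$. Hence, outside an event of probability $o(1)$ that depends only on the noise in the run,
$$\text{if some push fires, the walk leaves the run above }\tau-4T.\tag{3}$$

*One cycle.* We work on $\mathcal E$ and measure heights relative to the current base. Suppose the cycle is entered at height at most $21J/20$, as the first cycle is. Then the lift receives a height of at most $T$.

If the lift does not fire, the height stays below $J/20$ for the rest of the cycle, and no throw fires. If it fires, its output lies in $(2J,2J+1]$. Some throw must then fire, since otherwise the height would stay above $2J-J/20$. The first throw that fires has overshoot at most $2T$, so its output lies in $[-J-2\kappa T,0]$. No further throw fires.

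In both cases the cycle is left at height at most $J/20$, so the next cycle is entered at height at most $21J/20$. This proves (b) and the upper bounds in (a) and (c).

*Few cycles are active.* Call a cycle *active* if it is entered at height at least $-J/2$, and *high* if it is entered at height at least $J/4$. On $\mathcal E$, an inactive cycle keeps the walk more than one unit below all thresholds, and it raises the entry height by an amount in $[0,2J]$.

On $\mathcal E$, an active cycle in which the lift does not fire is left at height at least $-J/2-J/20$, because a push that fires has output above $-2T$. The next cycle is therefore high. Writing $N_{\rm lift}$ for the number of lifts that fire, we get
$$N_{\rm active}\le N_{\rm lift}+N_{\rm high}+1\quad\text{on }\mathcal E.$$

In a high cycle, the lift fires with conditional probability $1-o(1)$. This follows from (3) if a push fires, and from the law of large numbers if none does. Thus $EN_{\rm high}\le2EN_{\rm lift}$.

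After a lift has fired, the next noise variable exceeds $1$ with probability $c$. The first throw then sends the walk below height $-\kappa$, and on $\mathcal E$ none of the next $\kappa/(4J)$ cycles is active. All counts are at most $\ell$, so $\mathcal E^c$ is negligible in these expectations. We obtain
$$EN_{\rm active}\le C(1+Jm_0/\kappa)\le C\Lambda\kappa .$$

*Distance from the thresholds.* On $\mathcal E$, the first gate of a cycle receives an input far below its threshold. The input of each later gate contains a noise variable drawn after the cycle was entered. Given the entry height, it lies within $2\eta$ of the threshold with probability at most $C\eta$. The same bound holds for each of the at most $7\kappa T$ gates of the final run. Hence (a) fails with probability at most
$$\ell^{-2}+C\eta\,(J\Lambda\kappa+\kappa T)\le C/\Lambda .$$

*The endpoint.* On $\mathcal E$ some cycle is active. Otherwise no gate would have fired, and the last cycle would be entered at a positive height. After an active cycle the entry height is at least $-3\kappa T$, and inactive cycles do not lower it. By the law of large numbers, some push of the final run fires with probability $1-o(1)$. Now (3) gives the lower bound in (c). ∎

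## 3 Limit Distributions of Tuned Deep Gaussian Processes

### 3.1 Non-Degenerate Limits for Large Degree

We now replace the gates by polynomials. By Lemma 2 in Appendix A, each gate $H_n$ of the schedule has an odd polynomial $p_n$ of degree at most $C\kappa\Lambda^{16}$ such that $h_n(t)=\log|p_n(e^t)|$ satisfies
$$|h_n-H_n|+|h_n'-H_n'|\le\ell^{-4}\quad\text{on }(-\infty,\tau-\eta]\cup[\tau+\eta,\tau+6T].\tag{4}$$
For identity maps take $p_n(x)=x$. With $\delta=\eta/4$, define
$$g_1(x)=\sigma_*Z_1(1+\delta x),\qquad g_n(x)=\sigma_*Z_np_n(x)\quad(2\le n\le\ell-1).$$
The kernels $\sigma_*^2p_n(x)p_n(y)$ are admissible.

Work on the event of Proposition 1. For $x\in[-1,1]$ put
$$e_n(x)=\frac{\log|f_n(x)|-\bar t_n}{\Pi_n},$$
so that $e_1(x)=\log(1+\delta x)$ and $|e_1|\le\eta/2$. Suppose that $|e_{n-1}|\le\eta$. Then $\log|f_{n-1}(x)|$ and $\bar t_{n-1}$ lie on the same affine piece of $H_n$, inside the set in (4). Consequently,
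$$|e_n-e_{n-1}|\le\kappa\ell^{-4},\qquad |e_n'/e_{n-1}'-1|\le\kappa\ell^{-4}.$$
By induction, $|e_n|\le\eta$ for all $n\le\ell-1$. The function $\psi=e_{\ell-1}/\delta$ therefore satisfies
$$\log|f_{\ell-1}(x)|=\bar t_{\ell-1}+\Pi_{\ell-1}\,\delta\,\psi(x),\qquad |\psi(x)-x|+|\psi'(x)-1|\le C\delta .\tag{5}$$
Thus the input survives the first $\ell-1$ layers, up to a random shift and reflection.

The last layer reads it out. Let $G(t)=\int e^{i\lambda t}\,\mathcal W(d\lambda)$ be the spectral representation of a stationary GP that is independent of the earlier layers. Assume that its spectral measure $\nu$ has a finite second moment. Put $\tau_0=\tau_*-9T/2$ and $y=e^{-\tau_0}x$, and define
$$g_\ell(x)=\int_{|\lambda|\le\Lambda}y\,s_{i\lambda/\delta-1}(y)\,\mathcal W(d\lambda).$$
Here $s_\omega$ is the even polynomial from Lemma 1, with $\bar\omega=1+\Lambda/\delta$. It approximates $y^\omega$ and its derivative within $e^{-\Lambda^2}$ on $[1,\Lambda^6]$.

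The integrands for $\lambda$ and $-\lambda$ are complex conjugates. Hence $g_\ell$ is a real, odd Gaussian polynomial, and its kernel is admissible of degree $C\kappa\Lambda^{17}$.

By Proposition 1(c) and (5), $e^{-\tau_0}|f_{\ell-1}|$ takes values in $[1,\Lambda^6]$. Let $S$ be the sign of $f_{\ell-1}$, which is constant on $[-1,1]$, and let
$$\tilde G(x)=S\,G\big((\bar t_{\ell-1}-\tau_0)/\delta+\Pi_{\ell-1}x\big).$$
Given the first $\ell-1$ layers, $\tilde G$ has the law of $G$, since that law is invariant under shifts, reflection and a change of sign. The spectral isometry and (5) give
$$E\big(\|f-\tilde G\|_{H^1}^2\,\big|\,g_1,\dots,g_{\ell-1}\big)\le C\int_{|\lambda|>\Lambda}(1+\lambda^2)\,\nu(d\lambda)+C\Lambda^4\delta^2\,\nu(\mathbb R).$$
The right side tends to zero, which proves our first theorem.

**Theorem 1.** *Let $G$ be a stationary GP whose spectral measure has a finite second moment. For all large $\ell$ there is a DGP of depth $\ell$, with a first kernel of degree one and admissible kernels $k_2,\dots,k_\ell$ of degree*
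$$d\le\ell^{1/4}(\log\ell)^{18},$$
*such that these DGPs converge in distribution to $G$ in $H^1[-1,1]$ as $\ell\to\infty$.*

### 3.2 Collapse for Small Degree

Now let $k_2,\dots,k_\ell$ be arbitrary admissible kernels of degree $d\le\ell^{1/4}$, and let $g_1$ have continuously differentiable paths. We fix an input $x$ and condition on $g_1$. We may assume that no kernel vanishes identically, that $g_1'(x)\ne0$, and that $k_2(g_1(x),g_1(x))>0$. Otherwise $f(x)=0$ or $f'(x)=0$ almost surely.

Write $k_n(y,y)=\sigma_*^2y^2Q_n(y)$, where $Q_n$ is an even, non-negative polynomial of degree at most $2d-2$. Put
$$h_n(t)=t+\tfrac12\log Q_n(e^t),\qquad t_n=\log|f_n(x)|,\qquad U_n=\log|f_n'(x)/f_n(x)|.$$
The covariance of $g_n(y)$ and $yg_n'(y)$ is $\frac y2\frac{d}{dy}k_n(y,y)$. Regressing $yg_n'(y)$ on $g_n(y)$ therefore gives, in distribution,
$$t_n=h_n(t_{n-1})+\xi_n,\qquad U_n=U_{n-1}+\log\big|h_n'(t_{n-1})+v_n(t_{n-1})e^{-\xi_n}Z_n'\big|.\tag{6}$$
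Here the $v_n\ge0$ are deterministic functions, and the $Z_n'$ are further independent standard normal variables. Let $\mathcal F_n$ be generated by the noise up to step $n$.

The *correction* made by layer $n$ at $t$ is
$$\Delta_n(t)=\frac12\log\frac{\max_{[0,e^t]}Q_n}{Q_n(e^t)}\ \ge0 .$$
It bounds the amount by which the layer can bring two points together:
$$h_n(t)-h_n(t')\ge t-t'-\Delta_n(t)\qquad(t'\le t).\tag{7}$$
Put $D_n=\Delta_n(t_{n-1})$ and $\theta=\Lambda^{-2}$. We count the corrections of size at least $\theta$,
$$N=\#\{4\le n\le\ell:\ D_n\ge\theta\}.$$
We first show that many corrections spread out the derivative.

**Proposition 2.** *For every $V\ge1$ and every interval $I$ with $|I|\ge1$,*
$$\Pr(U_\ell\in I,\ N>Vd\Lambda^9)\le C|I|\Lambda^4V^{-1/2}+C/\ell .$$

*Proof.* Let $\varepsilon=c\Lambda^{-4}$ be as in Lemma 4. For $n\ge4$ put $X_n=U_n-U_{n-2}$ and
$$\pi_n=\Pr(D_n\ge\theta\mid t_{n-2}),\qquad q_n=1-\sup_z\Pr(|X_n-z|\le\varepsilon/2\mid t_{n-2},t_n).$$
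We claim that
$$E(q_n\mid t_{n-2})\ge \frac{c\,(\pi_n-1/\ell)}{d\Lambda^7}.\tag{8}$$

Condition first on $t_{n-2},t_{n-1},t_n$. By (6), $X_n$ is a sum of two independent terms of the form $\log|a+bZ|$, with $a\ne0$ almost surely. Let $\bar X=\log|h_{n-1}'(t_{n-2})h_n'(t_{n-1})|$. Then
$$\Pr(|X_n-z|>\varepsilon/2\mid t_{n-2},t_{n-1},t_n)\ge1/5\quad\text{whenever }|z-\bar X|\ge\varepsilon.\tag{9}$$
Indeed, if $|b|>|a|$ in one term, that term has a density bounded by an absolute constant, and (9) follows. Otherwise each term is at least $\log|a|$ with probability at least $1/2$, and at most $\log|a|$ with probability at least $\Pr(-2\le Z\le0)>0.47$. So $X_n$ lies on each side of $\bar X$ with probability at least $1/5$.

Now fix $t_{n-2}$ with $\pi_n\ge1/\ell$. Lemma 4 provides intervals $A,A'$ and a level $h_0$ with three properties:

- each interval contains $t_{n-1}$ with probability at least $c\pi_n/(d\Lambda^7)$;
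- $|h_n-h_0|\le C$ on both intervals;
- the values of $\log|h_n'|$ on $A$ and on $A'$ are separated by $2\varepsilon$.

For every $z$, the condition in (9) holds throughout $A$ or throughout $A'$. Hence
$$q_n\ge\tfrac15\min\big\{\Pr(t_{n-1}\in A\mid t_{n-2},t_n),\ \Pr(t_{n-1}\in A'\mid t_{n-2},t_n)\big\}.$$
Multiply by the density of $t_n$ given $t_{n-2}$, and integrate over $[h_0,h_0+1]$. The density of $\xi$ is bounded below on bounded sets, so (8) follows.

We apply Lemma 5 with lag two, to the indicators of $\{D_n\ge\theta\}$ and to the $q_n$. Together with (8), this gives
$$N\le Cd\Lambda^7\Big(\sum_nq_n+\Lambda\Big)$$
outside an event of probability $C/\ell$. If also $N>Vd\Lambda^9$, then the sum of the $q_n$ over one of the two parity classes is at least $V$.

Fix a parity and condition on all $t_n$ of that parity. This determines the corresponding $q_n$. It also makes the corresponding $X_n$ independent of each other and of the remaining part of $U_\ell$. Applying (2) for each of the two parities completes the proof. ∎

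Conversely, few corrections leave the value spread out.

**Proposition 3.** *For every $N_0\ge1$ and every interval $I$,*
$$\Pr(t_\ell\in I,\ N\le N_0)^2\le C\,\frac{|I|+d\Lambda N_0+\Lambda^2}{\sqrt\ell}.$$

*Proof.* The main difficulty is that corrections below $\theta$ could add up over many layers. We show that they are outweighed by steps that drive two paths apart.

Let $L=5\Lambda$ and
$$r_n=\inf\Big\{t:\ \max_{[0,e^t]}Q_n\ge e^4Q_n(0)\Big\}\in[-\infty,\infty].$$
A. A. Markov's inequality gives $|Q_n(e^{t'})-Q_n(0)|\le\ell^{-4}\max_{[0,e^t]}Q_n$ for $t'\le t-L$. It follows that
$$\Delta_n(t)\le\ell^{-3}\qquad\text{if }t\le r_n-L,\tag{10}$$
$$h_n(t)-h_n(t')\ge t-t'+1-\Delta_n(t)\qquad\text{if }t\ge r_n\text{ and }t'\le t-L.\tag{11}$$
Lemma 7 uses (7) and (10) to show that, outside an event of probability $C/\ell$, all $j\ge\ell/2$ satisfy
$$\sum_{n>j}D_n\le C\theta\,\#\{n>j:\ t_{n-1}\ge r_n\}+Cd\Lambda N+C\Lambda^2.\tag{12}$$

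Take an independent copy of the chain, marked by hats, and put
$$R_n=|t_n-\hat t_n|,\qquad Y_n=|h_n(t_{n-1})-h_n(\hat t_{n-1})|,\qquad w_n=e^{-Y_n/L}.$$
Then $R_n=|Y_n+\zeta_n|$, where $\zeta_n=\pm(\xi_n-\hat\xi_n)$ and the sign is determined by the past. By symmetry, the $\zeta_n$ are i.i.d.

Let $\Psi(y)=|y|+Le^{-|y|/L}$. This function is even, convex and 1-Lipschitz, and $\Psi''(y)=e^{-|y|/L}/L$. Taylor's formula gives
$$\Psi(R_n)\ge\Psi(Y_n)+\zeta_n+w_n\Gamma_n,\qquad \Gamma_n=-\zeta_n+\frac{\mathbf 1\{|\zeta_n|\ge1\}}{4L}.\tag{13}$$
We have $E\Gamma_n=2c_1/L$ for an absolute constant $c_1>0$. By (1), if $\lambda=c/L$ with $c$ small, then $\exp(-\lambda w_n(\Gamma_n-c_1/L))$ has conditional mean at most one. Hence, outside an event of probability $1/\ell$, all $j$ satisfy
$$\sum_{n>j}w_n\Gamma_n\ge\frac{c_1}L\sum_{n>j}w_n-C\Lambda^2.\tag{14}$$

Let $\chi_n$ be the indicator of $\{\max(t_{n-1},\hat t_{n-1})\ge r_n\}$. We claim that
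$$\Psi(Y_n)+\frac{c_1}Lw_n\ge\Psi(R_{n-1})-D_n-\hat D_n+\frac cL\chi_n.\tag{15}$$
Put $Y^+=Y_n+D_n+\hat D_n$. Then $\Psi(Y_n)\ge\Psi(Y^+)-D_n-\hat D_n$, and $Y^+\ge R_{n-1}$ by (7). This proves (15) when $\chi_n=0$. It also proves (15) when $Y_n\le2L$, since then $w_n\ge e^{-2}$.

In the remaining case we have $Y^+\ge R_{n-1}+1$. This follows from (11) if $R_{n-1}\ge L$, and from $Y_n>2L$ otherwise. Thus $\Psi(Y^+)-\Psi(R_{n-1})\ge\Psi'(2L-1)\ge1/2$, and (15) holds again.

We sum (13) and (15) over $n>j$, and insert (14) and (12) for both copies. Since $\theta=\Lambda^{-2}$, the gain $(c/L)\sum\chi_n$ absorbs the loss $C\theta\sum\chi_n$. Outside an event of probability $C/\ell$, we obtain
$$R_\ell+L\ge\max_{j\ge\ell/2}\sum_{n>j}\zeta_n-Cd\Lambda(N+\hat N)-C\Lambda^2 .$$
If both copies satisfy the event in the proposition, the maximum is at most $|I|+Cd\Lambda N_0+C\Lambda^2$. Lemma 6 bounds the probability of this. ∎

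We combine the two propositions with $V=(\ell/d^4)^{1/4}$, $N_0=Vd\Lambda^9$ and $I=[-2\log M,2\log M]$, where $M\ge2$. After averaging over $g_1$, we get
$$\Pr\Big(\frac1M\le|f(x)|\le M,\ \frac1M\le|f'(x)|\le M\Big)\le C(\log M)\,\Lambda^5\Big(\frac{d^4}\ell\Big)^{1/8}.\tag{16}$$
If $d>\ell^{1/4}$ or $\ell$ is bounded, this holds trivially for large enough $C$.

It remains to pass from points to functions. Suppose that $\|f\|_{H^1}\le M$ and that $f$ has oscillation at least $1/M$ on $[-1,1]$. Then $|f|\le2M$, and the integral of $|f'|$ over $\{|f|\ge1/(4M)\}$ is at least $1/(2M)$.

The points with $|f'|<1/(16M)$ contribute at most $1/(8M)$ to this integral, and so do the points with $|f'|>8M^3$. Hence $|f|$ and $|f'|$ both lie in $[1/(8M^3),8M^3]$ on a set of measure at least $1/(32M^4)$. Integrating (16) over $x$, with $8M^3$ in place of $M$, gives our second theorem.

**Theorem 2.** *Let $\ell\ge3$, let $g_1$ have continuously differentiable paths, and let $k_2,\dots,k_\ell$ be admissible of degree $d$. Then (16) holds for all $x\in\mathbb R$ and $M\ge2$, and*
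$$\Pr\Big(\|f\|_{H^1}\le M,\ \max_{[-1,1]}f-\min_{[-1,1]}f\ge\frac1M\Big)\le CM^5(\log\ell)^5\Big(\frac{d^4}\ell\Big)^{1/8},$$
*where $C$ is an absolute constant. In particular, if $d\le\ell^{1/4}(\log\ell)^{-11}$, then every limit in distribution in $H^1[-1,1]$ as $\ell\to\infty$ is supported on constant functions.*

The last statement follows from the portmanteau theorem, applied to the open sets defined by the corresponding strict inequalities.

**Example ($d=\lfloor\ell^a\rfloor$).** For $0\le a<1/4$, the probability in Theorem 2 decays at least like $\ell^{-(1-4a)/8}$ up to logarithms, however the kernels are chosen. For $a>1/4$, the kernels can be chosen so that the DGP converges to the squared exponential GP, or to any Matérn GP with smoothness parameter greater than one.

## 4 Discussion

The collapse described in [8] extends to all admissible kernels up to degree about $\ell^{1/4}$, and it does not extend further. A high degree alone is not enough to escape it. For kernels $\sum_{j\ge1}c_j(xy)^j$ with $c_j\ge0$, the polynomials $Q_n$ are non-decreasing on $[0,\infty)$ and all corrections vanish. Then (7) gives $R_n\ge R_{n-1}+\zeta_n$, so $\log|f(x)|$ spreads out whatever the degree.

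Several questions remain open. We have not optimized the logarithmic factors or the exponent $1/8$. The proof of Theorem 2 uses both admissibility conditions: the absence of a bias underlies (7), and symmetry enters Lemma 4. We do not know whether $d^4$ remains the threshold without them. Finally, the kernels in Theorem 1 depend on the layer, and the threshold could be smaller when all layers share one kernel.

## Appendix A: Polynomial Approximations and Bounds

### A.1 Polynomials That Imitate Gates

Let $W=\Lambda^6=e^{6T}$.

**Lemma 1.** *Let $-1\le\operatorname{Re}\omega\le0$ and $|\omega|\le\bar\omega$. Let $s_\omega(x)$ be $W^\omega$ times the Taylor polynomial of $(1-z)^{\omega/2}$ of order $\lceil CW^2(\bar\omega+\Lambda^2)\rceil$, evaluated at $z=1-x^2/W^2$. If $C$ is large enough, then $s_\omega(x)-x^\omega$ and its derivative have modulus at most $e^{-\Lambda^2}$ on $[1,W]$. For real $\omega$, also $|s_\omega|\le1+\deg s_\omega$ on $[-W,W]$.*

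*Proof.* On the circle $|z|=1-1/(2W^2)$ we have $|(1-z)^{\omega/2}|\le2We^{\bar\omega}$. By Cauchy's estimate, the $j$-th Taylor term has modulus at most $2We^{\bar\omega-j/(2W^2)}$ for $0\le z\le1-W^{-2}$. Differentiating in $x$ multiplies this bound by at most $Cj$. Summing the tail proves the first claim. For real $\omega$, the Taylor coefficients lie in $[0,1]$, which proves the second. ∎

**Lemma 2.** *For each gate of Section 2.1 there is a real odd polynomial of degree at most $C\kappa\Lambda^{16}$ that satisfies (4).*

*Proof.* Replacing $p(x)$ by $e^\tau p(e^{-\tau}x)$ reduces the claim to $\tau=0$. Let $K$ be the smallest even integer that is at least $\Lambda^3/\eta=\kappa\Lambda^7$. Let $z_1,\dots,z_K$ be the roots of $1+x^K$, and put $n_j=\lceil4W\Lambda^2/|\operatorname{Im}z_j|\rceil$. With $\mathcal T_n$ the Chebyshev polynomials, define
$$P(x)=\prod_{j=1}^K\Big(1-\frac{\mathcal T_{n_j}(x/W)}{\mathcal T_{n_j}(z_j/W)}\Big).$$
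The roots are symmetric under conjugation and negation, so $P$ is real and even. It is divisible by $1+x^K$. Since $\sum_j|\operatorname{Im}z_j|^{-1}\le CK\log K$, its degree is at most $CKW\Lambda^3\le C\kappa\Lambda^{16}$.

Write $z_j/W=\cos(u+iv)$. Then $\sinh|v|\ge|\operatorname{Im}z_j|/W$, and hence
$$|\mathcal T_{n_j}(z_j/W)|\ge\sinh(n_j|v|)\ge e^{\Lambda^2}.$$
With A. A. Markov's inequality, this gives $|P-1|+|P'|\le e^{-\Lambda^2/2}$ on $[-W,W]$.

Let $s(x)=x^{\alpha-1}$ for a push or a throw. For a lift, let $s=s_{\alpha-1}$ with $\bar\omega=1$. As $\kappa$ is odd, $x^Ks(x)$ is an even polynomial in all three cases. Put
$$p(x)=x\,P(x)\,\frac{1+e^\beta x^Ks(x)}{1+x^K}.$$

We have $K\eta\ge\Lambda^3$, $|\beta|\le3J$ and $|\alpha-1|\le K/2$. For $0\le x\le e^{-\eta}$, the terms $x^K$ and $e^\beta x^Ks(x)$ therefore have modulus at most $e^{-\Lambda^2}$, and so do their images under $x\,d/dx$. For $e^\eta\le x\le W$, the same holds for the reciprocals of these two terms.

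Thus $p(x)$ equals $x$ on the first range and $e^\beta x^\alpha$ on the second, up to a relative error $O(e^{-\Lambda^2/3})$. The same bound holds for the derivative of this error with respect to $\log x$. This gives (4). ∎

### A.2 The Size and the Cost of a Correction

We fix a layer, drop its index, and assume $d\le\ell^{1/4}$. The input of the layer is $s+\xi$ for some $s\in\mathbb R$. By rescaling the argument of $Q$, we may assume that $e^{s+\xi}=|Z|$. We regard $h$, $\Delta$ and the slope
$$a(x)=h'(\log x)=1+\frac{xQ'(x)}{2Q(x)}$$
as functions of $x=e^t$.

Let $\varphi$ be the density of $|Z|$, which is decreasing. Let $z_j$ be the at most $2d$ complex roots of $x^2Q(x)$, and put
$$\mathcal R=\{x\in[0,\Lambda]:\ |x-z_j|\ge\ell^{-5}\text{ for all }j\}.$$
Then $\Pr(|Z|\notin\mathcal R)\le\ell^{-3}$.

**Lemma 3.** $\Pr(\Delta(s+\xi)>6d\Lambda)\le\ell^{-3}$.

*Proof.* For $x\in\mathcal R$ and $0\le y\le x$, factorizing $Q$ gives $Q(y)/Q(x)\le(1+\Lambda\ell^5)^{2d}\le\ell^{12d}$. ∎

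The next lemma says that a layer which makes corrections has two sets of inputs with similar outputs but different slopes.

**Lemma 4.** *Suppose that $\pi=\Pr(\Delta(s+\xi)\ge\theta)\ge1/\ell$. Then there are intervals $A,A'$ and numbers $h_0,u$ such that, with $\varepsilon=c\Lambda^{-4}$:*

*(i) each interval contains $s+\xi$ with probability at least $c\pi/(d\Lambda^7)$;*

*(ii) $|h-h_0|\le C$ on $A\cup A'$;*

*(iii) $\log|h'|\le u-\varepsilon$ on $A$, and $\log|h'|\ge u+\varepsilon$ on $A'$.*

*Proof.* *Step 1: a point with few roots nearby.* The set $\{x\in\mathcal R:\Delta\ge\theta\}$ has probability at least $\pi/2$. Moreover,
$$\int_{\mathcal R}\sum_j|x-z_j|^{-1}\,dx\le Cd\Lambda .$$
Hence this set contains a point $x_*$ for which $\rho=(\sum_j|x_*-z_j|^{-1})^{-1}$ satisfies
$$\rho\,\varphi(x_*)\ge\frac{c\pi}{d\Lambda}.\tag{17}$$
In particular, $\ell^{-2}\le\rho\le x_*\le\Lambda$. Factorizing $Q$ gives
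$$|Q(z)|\le Q(x_*)\,e^{|z-x_*|/\rho}\qquad(z\in\mathbb C).\tag{18}$$

*Step 2: regularity near the maximum.* Let $\bar Q=\max_{[0,x_*]}Q$. Since $Q$ is even and non-negative, $|Q|\le\bar Q$ on $[-x_*,x_*]$. We claim that
$$|Q(z)|\le C\bar Q\qquad\text{whenever }y\in[0,x_*]\text{ and }|z-y|\le\rho.$$
Put $v=x_*-y$. If $v\le2\rho$, the claim follows from (18).

Otherwise, consider the disc of radius $v$ around $y$. The subharmonic function $\log(|Q|/\bar Q)$ is at most $0$ on the real diameter, and at most $2v/\rho$ on the boundary circle. In either half-disc, the harmonic measure of the arc seen from $z$ is at most $C\rho/v$. The maximum principle [12] now gives the claim.

Suppose in addition that $Q(y)\ge\bar Q/2$. By Cauchy's estimate, there is an absolute constant $c_0$ such that
$$\bar Q/4\le|Q(z)|\le2\bar Q,\qquad |a(z)-1|\le C|z|/\rho\qquad\text{for }|z-y|\le c_0\rho.\tag{19}$$

*Step 3: two different slopes.* Let $y_0$ maximize $Q$ on $[0,x_*]$. Let $y_1\in(y_0,x_*]$ be the first subsequent point at which $Q=e^{-2\theta}\bar Q$. Then (19) applies at all points of $[y_0,y_1]$, and
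$$\int_{y_0}^{y_1}(1-a(x))\,\frac{dx}x=\theta .$$
By (19), the range $x\le\ell^{-4}$ contributes at most $C\ell^{-2}$ in modulus.

Put $y_2=\max(y_0,\ell^{-4})$. Then $y_2<y_1$. Also $|a(y_2)-1|\le C\ell^{-2}$, either by (19) or because $y_2$ is a critical point of $Q$. Since $\log(y_1/y_2)\le5\Lambda$, some point of $[y_2,y_1]$ satisfies $1-a\ge\theta/(6\Lambda)$.

Let $\varepsilon_0=\Lambda^{-4}/40$. By continuity, $a$ takes each of the values $1-j\varepsilon_0$, $1\le j\le\lceil6\Lambda\rceil$, on $[y_2,y_1]$. By the pigeonhole principle, two of these values are taken at points $y,y'$ with $|\log(y/y')|\le1$. By (19), both points are at least $c\varepsilon_0\rho$.

Put $\rho_1=c\varepsilon_0\rho$, with $c$ so small that $2\rho_1\le\min(y,y',c_0\rho)$. Define $I=[y-\rho_1,y]$ and $I'=[y'-\rho_1,y']$. By (19), property (ii) holds on $I\cup I'$ with $h_0=\log y+\frac12\log\bar Q$.

*Step 4: the intervals.* Suppose first that $a$ stays within $\varepsilon_0/4$ of $a(y)$ on $I$, and within $\varepsilon_0/4$ of $a(y')$ on $I'$. Then $I$ and $I'$, in a suitable order, satisfy (iii).

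Otherwise, this fails on one of them, say on $I$. The range of $a^2$ on $I$ is then $[b,b+w]$ with $0\le b\le1$ and $w\ge\varepsilon_0/4$. By (19), $a^2$ is analytic and bounded by $\ell^5$ on the disc $|z-y|\le2\rho_1$. Its Taylor polynomial of degree $\lceil10\Lambda\rceil$ at $y$ therefore approximates it within $1/\ell$ on $I$.

By A. A. Markov's inequality, the derivative of this polynomial is at most $C\Lambda^2w/\rho_1$ in modulus on $I$. So $I$ has two subintervals of length $c\rho_1/\Lambda^2$, on which $a^2\le b+w/4$ and $a^2\ge b+3w/4$ respectively. The ratio of these two bounds is at least $1+\varepsilon_0/10$, which gives (iii).

In both cases, the intervals lie in $(0,x_*]$ and have length at least $c\rho\Lambda^{-6}$. Since $\varphi$ is decreasing, (17) gives (i). ∎

## Appendix B: Further Results on Random Walks and DGPs

### B.1 Two Standard Estimates

**Lemma 5.** *Let $X_n\in[0,1]$, $n\le\ell$, be adapted to $(\mathcal F_n)$. For a lag $1\le m\le\ell$, put $\bar X_n=E(X_n\mid\mathcal F_{n-m})$. With probability at least $1-1/\ell$, all $j$ satisfy*
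$$\sum_{n>j}X_n\le2\sum_{n>j}\bar X_n+Cm\Lambda,\qquad \sum_{n>j}\bar X_n\le2\sum_{n>j}X_n+Cm\Lambda .$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Fix $j$ and sum over one residue class modulo $m$. Then $\exp\sum(X_n-2\bar X_n)$ and $\exp\sum(\bar X_n/2-X_n)$ have mean at most one. Each exceeds $\ell^4$ with probability at most $\ell^{-4}$. Take a union bound over $j$ and the residue classes, and add up the classes. ∎

**Lemma 6.** *Let $S_j$ be the partial sums of independent copies $\zeta_i$ of $\xi-\hat\xi$. For $\ell/3\le n\le\ell$ and $y\ge\Lambda$,*
$$\Pr\Big(\max_{j\le n}S_j\le y\Big)\le Cy/\sqrt\ell .$$

*Proof.* By (1), all $\zeta_i$ are at most $6\Lambda$ outside an event of probability $1/\ell$. Stop the walk when it first exceeds $y$. By the symmetry of the remaining increments,
$$\Pr(S_n>y+6\Lambda)\le\tfrac12\Pr\Big(\max_{j\le n}S_j>y\Big)+1/\ell .$$
By the Berry–Esseen Theorem [13], the left side is at least $1/2-Cy/\sqrt\ell$. ∎

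### B.2 The Sum of All Corrections

**Lemma 7.** *Outside an event of probability $C/\ell$, inequality (12) holds for all $j\ge\ell/2$.*

*Proof.* Let $m=\lceil L/\theta\rceil$. For $n>\ell/2$, define the $\mathcal F_{n-1}$-measurable events
$$\mathcal A_n=\{t_{n-1}>r_n-L\},\qquad \mathcal B_n=\{t_{n-1}\ge r_n\}\cup\bigcup_{i=n-m}^{n-1}\{D_i\ge\theta\}.$$

Condition on $\mathcal F_{n-1-m}$, and run a second path from $t_{n-1-m}$ with noise $\xi_i+2\theta$ for $n-m\le i\le n-1$. Suppose that all corrections along the second path are below $\theta$. By (7), its lead over the first path then grows by at least $\theta$ per step, and so reaches $L$. Thus, whenever the first path satisfies $\mathcal A_n$, the second satisfies $\mathcal B_n$.

The shift multiplies each $Z_i$ by $e^{2\theta}$. The log-likelihood ratio of the shifted noise to the original noise, evaluated at the shifted sample, is
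$$-2m\theta+\tfrac12(e^{4\theta}-1)\sum_iZ_i^2 .$$
With probability at least $1-\ell^{-2}$, we have $\sum_iZ_i^2\le m+C\sqrt{m\Lambda}$. The log-likelihood ratio is then at most $C(m\theta^2+\theta\sqrt{m\Lambda})\le C$. Consequently,
$$\Pr(\mathcal A_n\mid\mathcal F_{n-1-m})\le C\Pr(\mathcal B_n\mid\mathcal F_{n-1-m})+\ell^{-2}.$$

We apply Lemma 5 to both sequences of events. Each correction of size at least $\theta$ occurs in at most $m$ of the events $\mathcal B_n$. Hence, outside an event of probability $2/\ell$, all $j\ge\ell/2$ satisfy
$$\sum_{n>j}\mathbf 1_{\mathcal A_n}\le C\,\#\{n>j:\ t_{n-1}\ge r_n\}+CmN+Cm\Lambda .$$
By Lemma 3 and (10), outside a further event of probability $\ell^{-2}$,
$$\sum_{n>j}D_n\le6d\Lambda N+\theta\sum_{n>j}\mathbf 1_{\mathcal A_n}+1 .$$
Since $\theta m\le6\Lambda$, the last two displays give (12). ∎
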